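# Universal Mexican Hats: Sharp Conditions for the Failure of Strong Descent Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil, Mahony and Andrews proved that bounded iterates satisfying their strong descent conditions converge when the cost is analytic. They also gave a smooth cost with a nonconvergent descent sequence. We construct smooth costs on which the whole class of methods fails. Given $n\ge2$ and $\sigma_0>0$, there is a coercive $C^\infty$ cost on $\mathbb R^n$ whose stationary points are its minimizers and form the unit ball, with the following property. Every minimizing sequence that starts outside the ball, and satisfies the conditions at each step with constant $\sigma_0$, accumulates at every point of the unit sphere. Smaller constants fail in the same way from all starting points sufficiently near the ball. We determine exactly which monotone gradient inequalities, and which monotone bounds $\phi\ge m(\mathrm{dist})$, are compatible with such universal failure. For flat $m$, the criterion is $\int_0^1\log(1/m)=\infty$. We also determine the path length that a cost can force on all strong descent iterations before they reach accuracy $\epsilon$. Its critical order is $(\log(1/\epsilon))^{1-1/n}$.

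**Key words.** descent methods, strong descent conditions, single limit-point convergence, Łojasiewicz gradient inequality, path length, Mexican Hat

## 1 Introduction

The classical theory of line-search and trust-region methods shows that the gradient tends to zero along the iterates. To obtain convergence of the iterates themselves, Absil, Mahony and Andrews [AMA05] isolated the inequality

$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|. \tag{1}$$

Their *strong descent conditions* consist of (1) and the requirement that every nonzero step change the cost. They proved the following result [AMA05, Theorem 3.4], which covers analytic costs. Let a sequence satisfy these conditions and accumulate at $x^*$, with $\phi$ continuous and $\phi(x^*)=0$. Suppose that

$$\|\nabla\phi(x)\|\ge\psi(\phi(x)) \tag{2}$$

for all $x$ near $x^*$ with $\phi(x)>0$, where $\psi$ is positive and nondecreasing and $1/\psi$ is integrable at $0$. Then the sequence converges to $x^*$.

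Some hypothesis beyond smoothness is needed. Curry [Cur44] described a cost with a spiral gully, and explicit "Mexican Hats" appear in [PdM82] and [AMA05]. More recent counterexamples treat exact line search on convex costs [BP22], and AdaGrad and gradient descent [BL26]. These results concern particular trajectories or particular algorithms. They leave open whether a better choice of steps within (1) would converge. On the Mexican Hat of [AMA05] it would: the iterates given there satisfy $\|\nabla\phi\|\le2\phi$ for large $k$, so (1) permits a radial step straight to a minimizer.

In this paper we construct costs on which no choice of steps succeeds. We call them *universal hats* (Definition 2.2). We then determine how close they can come to the hypotheses that ensure convergence. Let $K$ be the set of minimizers, let the minimum be $0$, and let $\psi,m,\Lambda$ be positive and nondecreasing. In every dimension $n\ge2$ we prove the following.

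* A universal hat can satisfy (2) near $K$ if and only if $\int_0 ds/\psi(s)=\infty$ and $\psi(s)=O(s^\mu)$ for every $\mu<1$.
* A universal hat can satisfy $\phi\ge m(\operatorname{dist}(\cdot,K))$ near $K$ if and only if $\int_0\log(1/m(r))\,dr=\infty$ and $m(r)=O(r^N)$ for every $N$.
* A smooth admissible cost (Definition 2.1) can force all minimizing strong descent sequences starting near $K$, but outside it, to travel a distance $\Lambda(u)$ before reaching the level $e^{-u}$, for all large $u$, if and only if $\int^\infty(\Lambda(u)/u)^n\,du<\infty$.

The first statement is a strong converse of the theorem quoted above. Among functions $\psi$ with $\psi(s)=O(s^\mu)$ for all $\mu<1$, either (2) makes every bounded minimizing strong descent sequence converge, or it is compatible with the failure of all those that start near $K$ and outside it.

Several ingredients have precedents. The logarithmic integral is equivalent to the growth condition under which Bolte, Daniilidis, Ley and Mazet [BDLM10] prove a gradient inequality for convex costs. Our first construction uses walls with small gaps, as in the labyrinths of Jorge and Xavier [JX80]. Here the walls must create no stationary point, and no point from which (1) allows a jump over them. Our second construction couples each coordinate to the next, an idea familiar from Nesterov's Chebyshev–Rosenbrock function [Jar13].

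Section 2 contains the definitions and two lemmas. Universal hats are constructed in Section 3, and path length is studied in Section 4. Section 5 applies the construction to classical methods, and Section 6 concludes.

## 2 Descent sequences and universal hats

Throughout, $n\ge2$. We consider costs with no stationary points near the minimum level other than the minimizers.

**Definition 2.1** A $C^1$ function $\phi:\mathbb R^n\to[0,\infty)$ is *admissible* if $\{\phi\le1\}$ is compact, $K=\{\phi=0\}$ is nonempty, and $\nabla\phi\ne0$ on $\{0<\phi\le1\}$.

We write $d(x)=\operatorname{dist}(x,K)$ and, at nonstationary points,

$$V=-\log\phi,\qquad \rho=\frac{\phi}{\|\nabla\phi\|}=\frac1{\|\nabla V\|}.$$

A step satisfying (1) is a *$\sigma$-step*. A *$\sigma$-descent sequence* $\{x_k\}_{k\ge0}$ makes only $\sigma$-steps and stays constant if it reaches $K$. In $\{\phi\le1\}$, this says precisely that the strong descent conditions hold from the first step.

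The sequence is *minimizing* if $\phi(x_k)\to0$. In $\{\phi\le 1\}$ this is equivalent to $\|\nabla\phi(x_k)\|\to0$. Any other $\sigma$-descent sequence there has finite length by (1), and stalls at a nonstationary point.

**Definition 2.2 (universal hat)** An admissible $C^\infty$ cost is a *universal hat* if, for every $\sigma>0$, there is $\epsilon>0$ such that no $\sigma$-descent sequence with $0<\phi(x_0)<\epsilon$ converges to a point of $K$.

The level $\epsilon$ must depend on $\sigma$, because a step from any given point to $K$ is a $\sigma$-step for small enough $\sigma$.

**Lemma 2.3** *Let $\phi$ be admissible and $0<\phi(x_0)\le1$.*

*(i) For every $\sigma\in(0,1)$ there is a minimizing $\sigma$-descent sequence starting at $x_0$.*

*(ii) A $\sigma$-step from a nonstationary point $x$ to $y$ satisfies, with $V=+\infty$ on $K$,*

$$\|y-x\|\le\frac{\rho(x)}\sigma\min\{1,V(y)-V(x)\}. \tag{3}$$

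*(iii) For a minimizing $\sigma$-descent sequence that avoids $K$, let $I_i=\{k:i\le V(x_k)<i+1\}$ and $\lambda_i=\sum_{k\in I_i}\|x_{k+1}-x_k\|$. If $I_i$ is nonempty, then*

$$\lambda_i\le\frac2\sigma\max_{k\in I_i}\rho(x_k). \tag{4}$$

*Proof.* For (i), use steepest descent with Armijo backtracking and Armijo constant $\sigma$. It makes $\sigma$-steps, and its accumulation points are stationary [Ber95, Proposition 1.2.1]. For (ii), divide (1) by $\phi(x)$ and use $1-e^{-a}\le\min\{1,a\}$. For (iii), sum (3) over $I_i$. The increments of $V$ before the last step add up to less than $1$, and the minimum in (3) is at most $1$ for the last step. □

**Lemma 2.4** *All derivatives of a universal hat vanish on $K$.*

*Proof.* Suppose that the Taylor series at $p\in K$ has a first nonzero homogeneous term $Q$, of degree $q$. Since $\phi\ge0$, there is a unit vector $u$ with $Q(u)>0$. At $x=p+ru$, for small $r>0$, we have $\phi(x)\ge cr^q$ and $\|\nabla\phi(x)\|\le Cr^{q-1}$. Thus the step from $x$ to $p$ is a $(c/C)$-step for all small $r$, contrary to Definition 2.2. □

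We fix a smooth function $\beta\ge0$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\beta(t-i)=1$. In particular $\int\beta=1$.

## 3 Nonconvergence of smooth descent iterations

### 3.1 Main result

The cost will have the form $\theta\circ h$. The function $h$ determines the level sets, and $\theta$ limits the length of the steps.

Fix $\sigma_0\in(0,1]$. Let $\theta:\mathbb R\to(0,\infty)$ be smooth and convex with $\theta'<0$, and put

$$P=-\theta'/\theta,\qquad p_i=\min_{|t-i|\le4}P(t).$$

We call $\theta$ a *profile* if

* (P1) $\theta^{(k)}(t)=O(e^{-Nt})$ as $t\to+\infty$, for all $k,N\ge0$;
* (P2) $P\ge8/\sigma_0$, and $P(t)\to\infty$ as $t\to+\infty$;
* (P3) $\sum_{i\ge0}\min\{1,e^{-i}p_i\}=\infty$.

An example is $\theta(t)=\exp(-8t/\sigma_0-e^t)$.

Let $B$ be the closed unit ball and $S$ the unit sphere. Outside $B$ we use the coordinates

$$r=\|x\|-1,\qquad t=-\log r,\qquad\omega=x/\|x\|.$$

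**Theorem 3.1 (main result)** *For every profile $\theta$ there is a smooth function $h$ on $\mathbb R^n\setminus B$, with $t-1\le h\le t$ and $\|\nabla h\|\to\infty$ as $r\to0$, such that the cost*

$$\phi=\theta\circ h\ \text{ outside }B,\qquad\phi=0\ \text{ on }B$$

*has the following properties.*

*(i) It is $C^\infty$ and coercive, and has no stationary point outside $B$.*

*(ii) No $\sigma_0$-step enters $B$ from outside. For every $\sigma>0$, no $\sigma$-step enters $B$ from a point with sufficiently small $r>0$.*

*(iii) For every $\sigma>0$, every minimizing $\sigma$-descent sequence that avoids $B$ has limit set $S$.*

*In particular, $\phi$ is a universal hat.*

*Proof.* We surround $B$ with a sequence of walls, each with one small gap. The cost must fall steeply along each wall, since otherwise (3) would permit a jump over it. We tilt the walls to spread this fall over a long range of $t$.

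*Step 1: the walls.* Set

$$v(t)=\sum_{i\in\mathbb Z}\min\{1,e^{-i}p_i\}\,\beta(t-i).$$

Then $0<v\le1$ and every derivative of $v$ is bounded. By (P2), (P3) and the definition of $p_i$,

$$\int_0^\infty v=\infty,\qquad \lim_{t\to\infty}e^tv(t)=\infty,\qquad v(t)\le e^{1-t}P(t')\ \text{ if }|t'-t|\le3. \tag{5}$$

Fix an integer $j_0\ge60/\sigma_0$. Let $C_j$, $j\ge j_0$, run through a countable base of open caps of $S$, with each cap listed infinitely often.

Choose a smooth $b_j:S\to[0,1]$ that equals $1$ outside $C_j$ and vanishes near the centre of $C_j$. Choose a smooth $a_j:S\to[0,\infty)$ with no critical point on $\operatorname{supp}b_j$. For instance, take a coordinate of the stereographic projection from that centre, cut it off near the centre, and add a constant. On $\operatorname{supp}b_j$ define the vector field $\zeta_j=\nabla_Sa_j/\|\nabla_Sa_j\|^2$, and choose $\delta_j>0$ such that

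$$\delta_j\|\zeta_j\|\le\frac1{2j},\qquad\delta_j|\langle\zeta_j,\nabla_Sb_j\rangle|\le\frac12. \tag{6}$$

Given $T_j$, the equation

$$\delta_j\int_{T_j}^{\tau_j(\omega)}v(t)\,dt=a_j(\omega) \tag{7}$$

defines a smooth function $\tau_j\ge T_j$ on $S$, by (5). We choose the numbers $T_j\ge2$ successively, so large that

* $T_j\ge\max\tau_{j-1}+3$ when $j>j_0$;
* $1/\delta_j$ and the $C^j$ norms of $a_j$ and $b_j$ are at most $e^{T_j}$;
* $e^tv(t)\ge1+j\max\|\nabla_Sa_j\|/\delta_j$ for $t\ge T_j$.

The $j$th wall is the graph $r=R_j(\omega)$, where $R_j=e^{-\tau_j}$. By (7) and the last condition, $\|\nabla_SR_j\|\le1/j$. Radial projection onto $S$ is nonexpansive outside $B$, and spherical distance is at most twice chordal distance. Hence

$$|R_j(\omega(x))-R_j(\omega(x'))|\le\frac2j\|x-x'\|\qquad(x,x'\notin B). \tag{8}$$

Take a smooth $g:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $g(s)=\frac12+2s$ for $|s|\le\frac18$. Define

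$$s_j=t-\tau_j(\omega),\qquad h=t-\sum_{j\ge j_0}b_j(\omega)\,g(s_j).$$

The $j$th term is supported in $W_j=\{\omega\in\operatorname{supp}b_j,\ |s_j|\le1\}$. These compact sets are disjoint and locally finite outside $B$. So $h$ is smooth and $t-1\le h\le t$.

*Step 2: smoothness of the cost.* Differentiating (7) expresses each derivative of $\tau_j$ as a polynomial, independent of $j$, in $1/\delta_j$, $1/v(\tau_j)$ and derivatives of $a_j$ and $v$. On $W_j$ we have $T_j\le t+1$ and $1/v(\tau_j)\le e^{t+1}$. Therefore the derivatives of $h$ of order $k$ are $O(e^{c_kt})$ for some constant $c_k$, uniformly on the sets $W_j$ with $j\ge k$. The same bound holds for $t\geq0$ outside all the $W_j$, where $h=t$.

By (P1), all derivatives of $\theta\circ h$ tend to zero as $r\to0$, so $\phi$ is $C^\infty$. It is coercive because convexity and $\theta'<0$ give $\theta(t)\to\infty$ as $t\to-\infty$.

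*Step 3: steps are short.* On $W_j$ consider the vector field $X=\partial_t+\delta_jv(\tau_j)\zeta_j$. By (7), $X\tau_j=1$, so $Xs_j=0$. By (6),

$$Xh=1-\delta_jv(\tau_j)\langle\zeta_j,\nabla_Sb_j\rangle g(s_j)\ge\tfrac12.$$

Since $\|x\|\le2$ on $W_j$, the Euclidean length of $X$ is at most $r+v(\tau_j)/j$. Thus $\nabla h\ne0$ and

$$\frac1{\|\nabla h\|}\le2r+\frac{2v(\tau_j)}j\quad\text{on }W_j.$$

Outside the $W_j$ we have $1/\|\nabla h\|=r$. This completes (i) and shows that $\|\nabla h\|\to\infty$ as $r\to0$.

On $W_j$ we have $|h-\tau_j|\le2$, so (5) gives $v(\tau_j)\le e^2rP(h)$. Since $\rho=1/(P(h)\|\nabla h\|)$, it follows that

$$\frac\rho r\le\frac2{P(h)}+\frac{15}j\quad\text{on }W_j.$$

Elsewhere $\rho/r=1/P(h)$. Consequently

$$\rho\le\sigma_0r/2\ \text{ everywhere outside }B,\qquad\rho=o(r)\ \text{ as }r\to0. \tag{9}$$

Together with (3), this proves (ii).

*Step 4: a wall can be crossed only at its gap.* Let $\{x_k\}$ be as in (iii). Write $r_k,\omega_k$ for its coordinates and $\ell_k=\|x_{k+1}-x_k\|$. Then $r_k\to0$, and $\ell_k=o(r_k)$ by (9). Convexity of $\theta$ gives

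$$\phi(x_k)-\phi(x_{k+1})\le|\theta'(h(x_k))|\,\big(h(x_{k+1})-h(x_k)\big),$$

so (1) implies

$$h(x_{k+1})-h(x_k)\ge\sigma\|\nabla h(x_k)\|\,\ell_k. \tag{10}$$

For each large $j$ there is an index $k=k(j)$ with $s_j(x_k)\le0<s_j(x_{k+1})$, and $k(j)\to\infty$. At this index $\ell_k>0$, $R_j(\omega_k)\le r_k$ and $R_j(\omega_{k+1})>r_{k+1}$. By (8), the numbers $r_{k+1}$, $R_j(\omega_k)$ and $R_j(\omega_{k+1})$ all lie within $2\ell_k$ of $r_k$. For large $j$, therefore, $|s_j|<1/8$ at both points and

$$|\tau_j(\omega_{k+1})-\tau_j(\omega_k)|\le\frac{4\ell_k}{jr_k}.$$

Suppose that neither $\omega_k$ nor $\omega_{k+1}$ lies in $C_j$. Then $h=\tau_j-s_j-\frac12$ at both points. Also $\partial_th(x_k)=-1$, so $\|\nabla h(x_k)\|\ge1/r_k$. Since $s_j$ increases in this step, (10) yields

$$\frac{\sigma\ell_k}{r_k}\le h(x_{k+1})-h(x_k)\le\frac{4\ell_k}{jr_k},$$

which is impossible for $j>4/\sigma$. Hence $\omega_k$ visits every cap of the base infinitely often. This proves (iii). □

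### 3.2 The gradient inequality

**Theorem 3.2** *Let $\psi:(0,1]\to(0,\infty)$ be nondecreasing. There is a universal hat satisfying $\|\nabla\phi\|\ge\psi(\phi)$ wherever $\phi$ is positive and sufficiently small if and only if*

$$\int_0^1\frac{ds}{\psi(s)}=\infty\qquad\text{and}\qquad\psi(s)=O(s^\mu)\ \text{ as }s\to0,\ \text{ for every }\mu<1. \tag{11}$$

*In that case the cost can be chosen as in Theorem 3.1, for any given $\sigma_0$.*

*Proof. Necessity.* If the integral is finite, the minimizing sequences of Lemma 2.3(i) converge, by the theorem quoted in Section 1. So it must diverge.

Now fix $p\in K$ and $\mu\in(0,1)$. For small $s$, let $x$ be a point of $\{\phi\ge s\}$ nearest to $p$. Then $\phi(x)=s$, and $0\le\phi\le s$ on the ball of radius $\|x-p\|$ about $p$. By Lemma 2.4, this radius exceeds $a=s^{1-\mu}$ when $s$ is small. The ball therefore contains a ball $B'$ of radius $a$ with $x\in\partial B'$.

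Choose $N$ with $N(1-\mu)\ge1$. The Taylor polynomial of $\phi$ at $x$ of degree $N$ is $O(s)$ on $B'$. After rescaling $B'$ to the unit ball, equivalence of norms on polynomials of degree at most $N$ shows that its gradient at $x$ is $O(s/a)$. Thus $\psi(s)\le\|\nabla\phi(x)\|=O(s^\mu)$.

*Sufficiency.* Extend $\psi$ by $\psi(1)$ on $(1,\infty)$ and set

$$\psi_1(s)=s+\int\psi(us)\beta(u-2)\,du.$$

This function is smooth on $(0,\infty)$, with $\psi_1'\ge1$ and $s+\psi(s)\le\psi_1(s)\le s+\psi(3s)$. Substituting $w=us$ and differentiating gives

$$\psi_1^{(k)}(s)=O(s^{\mu-k})\quad\text{as }s\to0\qquad(k\ge0,\ \mu<1). \tag{12}$$

Moreover $\int_0ds/\psi_1=\infty$. This is clear if $\psi(3s)\ge s$ for all small $s$. Otherwise there are arbitrarily small $s$ with $\psi_1(s)\le2s$, and each interval $[s/2,s]$ then contributes at least $1/4$ to the integral.

Let $A=8/\sigma_0$ and solve

$$\theta'=-(A+e^t)\psi_1(\theta),\qquad\theta(0)=1.$$

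The solution is positive and defined on $\mathbb R$, because $\int ds/\psi_1$ diverges at both $0$ and $\infty$. It is convex, since

$$\theta''=\big[(A+e^t)^2\psi_1'(\theta)-e^t\big]\psi_1(\theta)>0.$$

We have $P\ge A+e^t$. This gives (P2), (P3), and $\theta(t)\le\exp(1-e^t)$ for $t\ge0$.

By induction, $\theta^{(k)}$ is a finite sum of terms of the following form: a polynomial in $e^t$, times $l\le k$ factors $\psi_1^{(i)}(\theta)$ whose orders $i$ add up to $l-1$. By (12) with $\mu=1-1/(2k)$, the product of these factors is $O(\theta^{1/2})$. This gives (P1).

Theorem 3.1 now applies, and $\|\nabla\phi\|=|\theta'(h)|\,\|\nabla h\|\ge\psi(\phi)$ wherever $\|\nabla h\|\ge1$. □

For example, a universal hat can satisfy $\|\nabla\phi\|\ge\phi\,(\log(1/\phi))^a$ near its minimizers exactly when $a\le1$.

### 3.3 Growth away from the minimizers

We next assume only a lower bound on the cost itself. The following result identifies when such a bound guarantees that *some* descent sequence converges.

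**Theorem 3.3** *Let $m:(0,1]\to(0,1]$ be nondecreasing, and consider the condition*

$$\phi(x)\ge m(d(x))\quad\text{whenever }d(x)>0\text{ is sufficiently small.} \tag{13}$$

*(i) Suppose that $\int_0^1\log(1/m(r))\,dr<\infty$, and let $\phi$ be admissible and satisfy (13). For every $\sigma\in(0,1)$ and every $x_0$ with $0<\phi(x_0)\le1$, some $\sigma$-descent sequence starting at $x_0$ has finite length and converges to a minimizer.*

*(ii) There is a universal hat satisfying (13) if and only if*

$$\int_0^1\log\frac1{m(r)}\,dr=\infty\qquad\text{and}\qquad m(r)=O(r^N)\ \text{ as }r\to0,\ \text{ for every }N. \tag{14}$$

*In that case the cost can be chosen as in Theorem 3.1, for any given $\sigma_0$.*

*Proof.* (i) Take a sequence from Lemma 2.3(i). If a $\sigma$-step leads from one of its points to $K$, make that step and stop.

Otherwise $\rho(x_k)<\sigma d(x_k)$ for all $k$. Let $D(i)$ be the length of the interval $\{r\in(0,1]:\log(1/m(r))\ge i\}$. For large $i$ and $k\in I_i$, condition (13) gives $d(x_k)\le D(i)$. By (4), $\lambda_i\le2D(i)$. Since $\sum_{i\ge1}D(i)\le\int_0^1\log(1/m)$, the length is finite.

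(ii) *Necessity.* The integral diverges by (i). Let $p\in K$ be nearest to some point outside $K$, and let $u$ be the unit vector from $p$ towards that point. For small $r>0$ we have $d(p+ru)=r$. By Lemma 2.4, $m(r)\le\phi(p+ru)=O(r^N)$.

*Sufficiency.* Put $G(t)=-\log m(e^{-t})$ for $t\ge0$, and $\gamma_i=G(i)-G(i-1)\ge0$ for $i\ge1$. Condition (14) says that $\int_0^\infty e^{-t}G(t)\,dt=\infty$ and $G(t)/t\to\infty$. Writing $G(i)$ as a sum of increments, we obtain $\sum_ie^{-i}\gamma_i=\infty$.

Choose a nondecreasing $q:\mathbb R\to[16/\sigma_0,\infty)$ that tends to infinity and satisfies $tq(t)\le G(t)/2$ for large $t$. Define

$$f=q+\frac1{24}\sum_{i\ge1}\gamma_i\mathbf 1_{[i,i+12]},\qquad F(t)=\int_0^tf,\qquad J(t)=\int_t^\infty e^{-F}.$$

Then $F(t)/t\to\infty$ and, for large $t$,

$$F(t)\le tq(t)+\tfrac12\sum_{i\le t}\gamma_i\le G(t).$$

The function $J$ is convex and decreasing. We have $f\ge1$ everywhere, so if $f\ge a\ge1$ on $[t,t+1]$, then

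$$J(t)\le e^{-F(t)}\big(1/a+e^{-a}\big)\le\frac2a|J'(t)|. \tag{15}$$

Set $\theta(t)=\int J(t-u)\beta(u-2)\,du$. This function is smooth and convex, with $\theta'<0$. Each of its derivatives is $O(J(t-3))$, so (15) gives (P1). Averaging (15) gives

$$P(t)\ge\tfrac12\inf_{[t-3,t]}f.$$

This implies (P2). It also gives $p_{i+7}\ge\gamma_i/48$, and hence (P3). The cost of Theorem 3.1 satisfies, for small $r$,

$$\phi=\theta(h)\ge\theta(t)\ge J(t-1)\ge e^{-F(t)}\ge m(r).\qquad\square$$

Thus the bound $\phi\ge\exp(-d^{-a})$, with $a>0$, guarantees a descent sequence converging to a minimizer when $a<1$. It is compatible with universal failure when $a\ge1$.

## 4 The length of descent iterations

The convergence proof of [AMA05] works by bounding the length of the sequence. We now ask how much length a cost can force when no gradient inequality is assumed. For a minimizing sequence, let

$$L(u)=\sum_{k:\ \phi(x_k)>e^{-u}}\|x_{k+1}-x_k\|$$

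be the distance travelled until accuracy $e^{-u}$ is reached.

**Theorem 4.1** *(i) Let $\phi$ be admissible, $\sigma\in(0,1)$ and $0<\phi(x_0)\le1$. Some minimizing $\sigma$-descent sequence starting at $x_0$ satisfies*

$$\int_1^\infty\Big(\frac{L(u)}u\Big)^ndu<\infty.$$

*In particular, $L(u)=o(u^{1-1/n})$.*

*(ii) Conversely, let $\Lambda:[1,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty(\Lambda(u)/u)^n\,du<\infty$. There is an admissible $C^\infty$ cost with the following property. For every $\sigma>0$ there is $\epsilon>0$ such that every minimizing $\sigma$-descent sequence with $0<\phi(x_0)<\epsilon$ satisfies $L(u)\ge\Lambda(u)$ for all large $u$.*

For example, the length $u^{1-1/n}(\log u)^{-a}$ can be forced exactly when $a>1/n$.

*Proof of (i).* Start with a sequence from Lemma 2.3(i). If a $\sigma$-step leads from one of its points to $K$, make that step. Then $L$ is bounded and we are done.

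Otherwise, only finitely many later iterates can be reached by a $\sigma$-step from any given iterate, since (1) is a closed condition on the endpoint. Always move to the last of them, and relabel. We obtain a minimizing $\sigma$-descent sequence in which $x_k\to x_l$ is not a $\sigma$-step for any $l\ge k+2$.

For each nonempty block $I_i$, let $z_i$ be an iterate of that block at which $\rho$ is largest. Colour the nonempty blocks alternately with two colours. If $i<i'$ have the same colour, a nonempty block lies between them. Hence $V(z_{i'})-V(z_i)>1$, and $z_i\to z_{i'}$ is not a $\sigma$-step. With (4), this gives

$$\|z_{i'}-z_i\|>\frac{(1-e^{-1})\rho(z_i)}\sigma\ge\frac{\lambda_i}4. \tag{16}$$

In particular, the $\lambda_i$ are at most four times the diameter of $\{\phi\le1\}$.

Fix an integer $N$. Let $w_0\ge\dots\ge w_{N-1}\ge0$ be the successive slopes of the least concave majorant of $i\mapsto L(i)=\lambda_0+\dots+\lambda_{i-1}$ on $\{0,\dots,N\}$. On each maximal linear piece, $w_i$ is constant and equals the average of the $\lambda_i$. Therefore

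$$\sum_{i<N}\lambda_iw_i^{n-1}=\sum_{i<N}w_i^n. \tag{17}$$

For $s>0$, consider the indices $i<N$ with $\lambda_i\ge sw_i>0$. Within each colour, the balls with centres $z_i$ and radii $sw_i/8$ are disjoint, by (16) and the monotonicity of $w_i$. They lie in a fixed bounded set. Comparing volumes gives

$$\sum_{i:\ \lambda_i\ge sw_i}w_i^n\le Cs^{-n},$$

with $C$ independent of $s$ and $N$. Integrating over $s\ge1/2$ and using (17), we find

$$\frac12\sum_{i<N}w_i^n\le\sum_{i<N}(\lambda_i-w_i/2)_+\,w_i^{n-1}\le C'.$$

Hardy's inequality [HLP52, Theorem 326] bounds the $\ell^n$ norm of the running averages of a nonnegative sequence by $n/(n-1)$ times its $\ell^n$ norm. Since $L(i)\le w_0+\dots+w_{i-1}$, the sum $\sum_{i=1}^N(L(i)/i)^n$ is bounded independently of $N$. This proves that the integral is finite. The last assertion follows because its tail from $u$ is at least $L(u)^nu^{1-n}/(n-1)$. □

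*Proof of (ii).* We couple the coordinates like a train of gears, so that a small advance towards $K$ requires many turns of the last coordinate. The gears can slip, but (1) makes each slip use up a fixed fraction of the available increase in $V$.

*Step 1: parameters.* Put $\Lambda_j=\Lambda(2^{j+3})$. By hypothesis, the numbers $\alpha_j=\Lambda_j^n2^{-j(n-1)}$ are summable. Choose a summable sequence $\eta_j$ with

$$\eta_j\ge j^{-2},\qquad\eta_j/\alpha_j\to\infty,\qquad\tfrac12\le\eta_{j+1}/\eta_j\le2.$$

The last property is obtained by replacing $\eta_j$ with $\sum_i2^{-|i-j|}\eta_i$. Let

$$N_j=\big\lceil\varepsilon_j(2^j/\eta_j)^{1/n}\big\rceil,\qquad M_j=\eta_jN_j,$$

where $\varepsilon_j\to0$ so slowly that $\varepsilon_j\ge1/j$ and $\varepsilon_j^{n-1}(\eta_j/\alpha_j)^{1/n}\to\infty$. Then

$$M_j\to\infty,\qquad N_j\to\infty,\qquad\eta_jN_j^n=o(2^j),\qquad\frac{M_jN_j^{n-2}}{\Lambda_j}\to\infty. \tag{18}$$

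*Step 2: the cost.* Embed the torus $(\mathbb R/2\pi\mathbb Z)^{n-1}$ smoothly as a hypersurface of $\mathbb R^n$, for example by repeated revolution of a circle. Let $K$ be the compact region that it bounds. On a small outer collar, use the distance $r$ to $K$ and the angles $\xi_1,\dots,\xi_{n-1}$ as coordinates. Replace $r$ by the variable $z$ defined by

$$r=\int_z^\infty\sum_i\eta_i\beta(z'-i)\,dz'.$$

Then $\eta_j/4\le|dr/dz|\le4\eta_j$ for $j-1\le z\le j+2$.

Take a smooth $b:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Fix $\kappa>0$ with $\kappa(n-1)(1+\max|b'|)\le\frac14$. For all sufficiently large $j$ and for $j\le z\le j+1$, define

$$y_1=M_jz-\xi_1,\qquad y_i=N_j\xi_{i-1}-\xi_i\quad(2\le i\le n-1),$$

$$V=2^z+\kappa2^jb(z-j)\sum_{i=1}^{n-1}\cos y_i.$$

This is well defined because $N_j$ is an integer, and it is smooth across integer values of $z$. In the $j$th layer, $\frac342^j\le V\le\frac942^j$. The Euclidean derivatives of $V$ of any fixed order grow at most exponentially in $j$. Hence $\phi=e^{-V}$ extends smoothly by zero to $K$.

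Near the outer boundary of the first layer, $\phi$ depends only on $r$ and increases with it. Continue it smoothly as a function of $r$, with positive derivative until it reaches the value $2$ inside the collar, and set $\phi=2$ beyond.

Below, $c$ and $C$ denote positive constants independent of $j$ and $\sigma$. In the $j$th layer, the field

$$X=\partial_z+M_j\sum_{i=1}^{n-1}N_j^{i-1}\partial_{\xi_i}$$

annihilates every $y_i$. Thus $XV\ge2^j(\log2-\frac14)$, while $\|X\|\le C\eta_jN_j^{n-1}$. So $\phi$ is admissible and, by (18),

$$\rho\le C2^{-j}\eta_jN_j^{n-1}=o(1/N_j).$$

*Step 3: the total slip is bounded.* Fix $\sigma$. By (3), a $\sigma$-step from the $j$th layer has length $\ell=o(1/N_j)$. This is $o(\eta_j)$, whereas $r\ge c\eta_j$ in that layer. A sequence starting at a sufficiently low positive level therefore never reaches $K$.

Lift the angles to real numbers along the sequence, using their shortest increments. For a step from the $j$th layer,

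$$|\Delta\xi_i|\le C\ell,\qquad|\Delta z|\le C\ell/\eta_j=o(1),\qquad|\Delta y_i|\le CN_j\ell=o(1). \tag{19}$$

Suppose that the sequence is minimizing, so that $z\to\infty$ along it. For large $j$, let $k_2$ be the first index with $z\ge j+\frac23$, and let $k_1$ be the last earlier index with $z\le j+\frac13$. By (19), the iterates from $k_1$ to $k_2$ satisfy $\frac14<z-j<\frac34$. In this region,

$$\partial_zV=2^z\log2-\kappa2^jM_j\sin y_1,$$

$$\partial_{\xi_{i-1}}V=\kappa2^j(\sin y_{i-1}-N_j\sin y_i)\qquad(2\le i\le n-1).$$

Recall that $\partial_z$ has Euclidean length at most $4\eta_j$ and that $M_j=\eta_jN_j$. For each $i$ and all large $j$, it follows that

$$|\sin y_i|\ge\tfrac12\quad\Longrightarrow\quad\|\nabla V\|\ge c2^jN_j.$$

By (3) and (19), a step from such a point increases $V$ by at least $c\sigma2^j|\Delta y_i|$. Between $k_1$ and $k_2$, the function $V$ is nondecreasing and gains at most $2^{j+1}$. So the sum of $|\Delta y_i|$ over these steps is at most $C/\sigma$.

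To handle the remaining steps, let $H(y)=\int_0^y(|\sin s|-\frac34)_+\,ds$. This function is $1$-Lipschitz. It is unchanged by a step that starts with $|\sin y_i|<\frac12$ and has $|\Delta y_i|\le\frac14$. Hence $H(y_i)$ changes by at most $C/\sigma$ between $k_1$ and $k_2$. Since $H$ is a linear function of positive slope plus a periodic function,

$$|y_i(x_{k_2})-y_i(x_{k_1})|\le C(1+1/\sigma)\qquad(1\le i\le n-1). \tag{20}$$

*Step 4: the length.* Between $k_1$ and $k_2$, the variable $z$ increases by at least $1/3$. By (20), $\xi_1$ increases by at least $M_j/3-C(1+1/\sigma)$. For $i\ge2$, the increase of $\xi_i$ is $N_j$ times that of $\xi_{i-1}$, up to an error of $C(1+1/\sigma)$. So $\xi_{n-1}$ increases by at least $M_jN_j^{n-2}/4$ when $j$ is large.

By (19) and (18), this part of the sequence has length at least $cM_jN_j^{n-2}\ge\Lambda_j$. All its points satisfy $V<2^{j+2}$. Thus, for large $j$ and $2^{j+2}\le u\le2^{j+3}$,

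$$L(u)\ge\Lambda_j\ge\Lambda(u).\qquad\square$$

## 5 Application to classical optimization schemes

Let $\phi$ be any cost given by Theorem 3.1. It is smooth and coercive, so the classical weak convergence theorems apply. By Theorem 3.1, a $\sigma_0$-descent sequence that starts outside $B$ and satisfies $\|\nabla\phi(x_k)\|\to0$ has limit set $S$.

### 5.1 Line-search methods

**Corollary 5.1** *Consider a line-search method whose directions make an angle with $-\nabla\phi$ of cosine at least $\delta>0$, and whose steps satisfy the Wolfe conditions with Armijo constant $c_1$. If $c_1\delta\ge\sigma_0$, then every run starting outside $B$ has limit set $S$.*

*Proof.* The angle and Armijo conditions give (1) with $\sigma=c_1\delta$ at every step. Zoutendijk's theorem [NW99, Theorem 3.2] and the angle condition give $\sum_k\|\nabla\phi(x_k)\|^2<\infty$. □

### 5.2 Trust-region methods

**Corollary 5.2** *Consider the trust-region method of [AMA05, Algorithm 4.2], with acceptance threshold $\eta\in(0,\frac14)$ and bounded model Hessians. Suppose that each trial step achieves a fraction $c_2>0$ of the Cauchy decrease and is at most $\kappa_1$ times as long as the Cauchy step. If $\eta c_2/(2\kappa_1)\ge\sigma_0$, then every run starting outside $B$ has limit set $S$.*

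*Proof.* The proof of [AMA05, Theorem 4.4] gives (1) with $\sigma=\eta c_2/(2\kappa_1)$ at every step. Under these assumptions $\|\nabla\phi(x_k)\|\to0$, by [NW99, Theorem 4.8]. □

If the inequality involving $\sigma_0$ is dropped, both corollaries still hold for starting points outside $B$ and sufficiently near it. The directions and models are otherwise arbitrary. They may be random, or chosen with complete knowledge of the cost.

## 6 Conclusion

A single smooth cost, all of whose stationary points are global minimizers, can prevent every strong descent iteration started near the minimizers, but not at one, from converging to a minimizer. We have given necessary and sufficient conditions for this to be compatible with a monotone gradient inequality or a monotone growth bound. We have also given an exact integral test for the path length that an admissible cost can force.

The positive results, Theorems 3.3(i) and 4.1(i), are existence statements. They use knowledge of the minimizers or of later iterates, and serve to show that the examples cannot be improved. The negative results concern methods that satisfy (1) with a fixed constant. They make no claim about methods that violate it, as momentum methods and exact line search may.
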